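# Near Test Set Accuracy without a Test Set for Pruned Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for pruned decision trees add a complexity penalty to the error observed on the pruning set, and for large trees they can miss the truth by a constant. We show that this gap can be removed. For every decision tree and every distribution, the generalization error of the tree returned by reduced error pruning can be estimated from the $n$ pruning examples themselves to within $n^{-1/2+o(1)}$, for any fixed number of classes. The guarantee is two-sided and does not depend on the size, depth, or shape of the tree. The estimate takes polynomial time, no example is held out, and the pruning algorithm is left unchanged. The exponent is that of an independent test set and is optimal. Neither Rademacher penalization nor cross-validation, with any number of folds, attains it. The result extends to cost-complexity pruning. It also gives provably near-optimal choices of the pruning penalty and of the division of the data between growing and pruning.

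**Keywords:** error estimation, generalization error analysis, decision trees, reduced error pruning, cross-validation

## 1. Introduction

A test set of $n$ examples determines the error of a classifier to within about $n^{-1/2}$, however complicated the classifier is. Its drawback is that those examples cannot be used for learning. Data-dependent error bounds aim at a comparable assessment from the learning data alone.

Kääriäinen, Malinen, and Elomaa (2004) pursued this aim for decision trees. They observed that *reduced error pruning* (REP; Quinlan, 1987) minimizes empirical risk over the prunings of a grown tree, so that the Rademacher penalty of this class can be computed efficiently. Their bounds were non-trivial on real data but stayed well above the test errors. They also noted the lack of a principled way to tune the pruning or to divide the data between the two phases.

No penalty that is uniform over the prunings can close this gap. Grown trees often have a number of leaves comparable to $n$. Two prunings can then make the same number of errors on the pruning set and still differ by a constant in generalization error. We therefore ask how accurately the pruning set determines the error of the particular pruning that it selected.

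We prove that it does so almost as accurately as a fresh test set of the same size. Let $h$ be the pruning that REP selects using all $n$ pruning examples, and let $K$ be the number of classes. From the same examples we compute, in polynomial time, a number $\tilde\varepsilon$ such that with probability at least $1-\delta$

$$|\tilde\varepsilon-\varepsilon_P(h)|\le \exp\!\big(C\sqrt{\ln n\ln\ln n}\big)\,\ln^2(2/\delta)\,\sqrt{K/n}.$$

Here $\varepsilon_P(h)$ is the generalization error and $C$ is an absolute constant. Nothing is assumed about the tree or the distribution. To our knowledge, no earlier estimate had been shown to converge at any rate uniformly over all trees and distributions.

The starting point is the leave-one-out estimate. It is nearly unbiased, but it fluctuates violently when a pruning decision near the root is close to a tie. We smooth these fluctuations by deleting additional examples at random and extrapolating back to the full sample. Smoothing the decisions at one scale creates new bias at larger scales, so the construction has to be recursive. What keeps the recursion under control is a monotonicity property: as examples of one class are deleted, every pruning decision moves in one direction only.

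Section 2 collects the probabilistic tools. Section 3 establishes the structural properties of pruning and reviews related work. The recursive estimate is constructed and analyzed in Section 4. Section 5 derives the main theorem and its consequences for tuning, Section 6 gives lower bounds, and Section 7 concludes.

## 2. Error Estimates and Deletion Kernels

Let $S$ consist of $n$ examples $(x,y)$ drawn independently from an unknown distribution $P$, with $y$ ranging over $K$ classes. The generalization error of a hypothesis $h$ is $\varepsilon_P(h)=P(h(x)\ne y)$, and $\hat\varepsilon_n(h)$ is the fraction of $S$ that $h$ misclassifies. When $h$ is chosen using $S$, the quantity $\varepsilon_P(h)$ is random. We want to estimate its realized value.

Most of the analysis concerns counts of examples. A *configuration* is a finite vector $N=(N_v)$ of nonnegative integers, and $|N|$ is the sum of its entries. Configurations are ordered coordinatewise, and "increasing" and "decreasing" are meant in the weak sense. If the $N_v$ are independent Poisson variables with means $\mu_v$, then shifting the index of summation gives the classical identity (see Chen, 1975)

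$$\mu_v\,\mathbf E[f(N)]=\mathbf E[N_v\,f(N-1_v)] \tag{1}$$

for bounded $f$, where $1_v$ is a unit vector.

A *deletion kernel* is an operator $Qf(N)=\sum_{N'\le N}Q(N,N')f(N')$ with real coefficients. Its norm is $\|Q\|=\sup_N\sum_{N'}|Q(N,N')|$. It is *stochastic* if every $Q(N,\cdot)$ is a probability distribution. Applying a stochastic deletion kernel $\Theta$ to a Poisson configuration $N$ produces a configuration whose law has a density $\rho$ with respect to the law of $N$. We measure the disturbance by

$$\chi(\Theta)=\big(\mathbf E[(\rho(N)-1)^2]\big)^{1/2}.$$

**Definition 1** *Let $Q$ and $\Theta$ be deletion kernels, with $\Theta$ stochastic. We say that $Q$ is* controlled by $(r,\Theta)$ *if*
$$|Qf(N)|\le r\,\big(f(N)-\Theta f(N)\big)$$
*for every $N$ and every $f$ that is increasing on $\{N':N'\le N\}$.*

A controlled kernel satisfies $Q1=0$. Control also gives bounds for functions that are not monotone. Say that $F$ *dominates* $f$ below $N$ if $|f(N')-f(N'')|\le F(N')-F(N'')$ whenever $N''\le N'\le N$.

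**Lemma 2** *If $Q$ is controlled by $(r,\Theta)$ and $F$ dominates $f$ below $N$, then $|Qf(N)|\le r(F(N)-\Theta F(N))$.*

**Proof** Apply the definition to the increasing functions $(F+f)/2$ and $(F-f)/2$, whose difference is $f$ and whose sum is $F$. ■

Extrapolation uses a standard higher-order kernel built from Legendre polynomials (cf. Tsybakov, 2009).

**Lemma 3** *For $b>0$ and an integer $L\ge1$ there is an explicit function $\omega$ on $[0,b]$, with $|\omega|\le L^2/b$, such that*
$$\Big|\int_0^b\omega(t)g(t)\,dt-g(0)\Big|\le 2L^2A\,2^{-L}$$
*for every polynomial $g$ satisfying $|g|\le A$ on the complex disc $|t|\le2b$.*

**Proof** Put $\omega(t)=b^{-1}\sum_{i=0}^{L-1}(2i+1)(-1)^i\,\mathrm{Leg}_i(2t/b-1)$. The Legendre polynomials $\mathrm{Leg}_i$ are bounded by 1 on $[-1,1]$, which gives the bound on $\omega$. By orthogonality, the integral equals $g(0)$ when $g$ has degree less than $L$. By Cauchy's estimates, the terms of degree at least $L$ sum to at most $2A2^{-L}$ in absolute value on $[0,b]$. ■

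Tails are measured by the norm $\|Z\|_\psi=\inf\{\sigma>0:\mathbf E\exp(|Z|/\sigma)\le2\}$. If $\|Z\|_\psi\le\sigma$, then $\mathbf P(|Z|>\lambda\sigma)\le2\mathrm e^{-\lambda}$. The next lemma shows that data-dependent selection is harmless as long as it creates little bias.

**Lemma 4** *Consider a binary formula tree with at most $p$ inputs and a random variable at every vertex. Suppose that the variable at each inner vertex either*

- *is the sum of the variables at its two children, and these are independent, or*
- *coincides, at every sample point, with one of the variables at its two children.*

*If every input has $\psi$-norm at most $\sigma$ and every variable has mean at most $\sigma/\sqrt p$ in absolute value, then the output has $\psi$-norm at most $10\sigma\sqrt p$.*

**Proof** Let $\theta=\pm1/(\sigma\sqrt p)$ and $\Psi(t)=\mathrm e^t-1-t\ge0$. We claim that $\mathbf E\,\mathrm e^{\theta Z}\le(1+3/p)^\nu$ if the subformula producing $Z$ has $\nu$ vertices.

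For an input, the power series gives $\mathbf E\Psi(\theta Z)\le p^{-1}\mathbf E\exp(|Z|/\sigma)\le2/p$, and $|\theta\,\mathbf EZ|\le1/p$. For a sum, the claim follows from independence. If $Z$ is selected from $Z'$ and $Z''$, then $\Psi(\theta Z)\le\Psi(\theta Z')+\Psi(\theta Z'')$, and hence
$$\mathbf E\,\mathrm e^{\theta Z}\le\mathbf E\,\mathrm e^{\theta Z'}+\mathbf E\,\mathrm e^{\theta Z''}-1+3/p.$$
The claim follows because $a+a'-1+3/p\le aa'(1+3/p)$ for $a,a'\ge1$.

There are fewer than $2p$ vertices, so the output satisfies $\mathbf E\exp(|\theta Z|)\le2\mathrm e^6\le2^{10}$. Jensen's inequality finishes the proof. ■

## 3. Pruning Decision Trees

Let $T$ be a finite decision tree in which every inner node has at least two children. As usual in two-phase learning, $T$ is grown on data independent of the pruning set $S$, so we regard it as fixed. A *labeled pruning* is a set of nodes that meets every root-leaf path exactly once, together with a class label for each of these nodes.

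**Definition 5** *An* additive pruning rule *is given by costs $\pi(v,y)\in\mathbb R\cup\{\infty\}$, fixed independently of $S$, for which some labeled pruning has finite total cost. It returns the labeled pruning $h$ that minimizes*
$$n\,\hat\varepsilon_n(h)+\sum_{(v,y)\in h}\pi(v,y).$$

To resolve ties, we add $\eta(1+2^{-i})$ to the $i$th finite cost, with $\eta>0$ sufficiently small. This favors prunings with fewer leaves. It also ensures that *no nonempty signed sum of distinct finite costs is an integer*, which we assume from now on.

REP returns the smallest of the most accurate prunings (Elomaa and Kääriäinen, 2001). It is the additive rule with cost 0 for the label that the growing data gives to $v$, and cost $\infty$ for the other labels. Giving cost 0 to all labels lets the pruning data choose them. A constant cost per leaf gives cost-complexity pruning (Breiman et al., 1984) on $S$.

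Inserting nodes at which all costs are infinite does not change the rule. We may therefore assume that $T$ is binary.

### 3.1 One Class at a Time

Fix a class $y$. Declare some examples of class $y$ *free*, and hold all other examples fixed. Let $N_v$ be the number of free examples at the leaf $v$ of $T$.

Encode a labeled pruning by a function $\tau$ on the nodes. Put $\tau(v)=1$ if $v$ is at or below a selected node with label $y$, put $\tau(v)=-1$ if it is at or below a selected node with another label, and put $\tau(v)=0$ otherwise. Write $\mathrm{pa}(v)$ for the parent of $v$, with the convention $\tau(\mathrm{pa}(\text{root}))=0$. Let $I_v^\pm$ be the indicator of $\tau(v)=\pm1$. The constraints at a node $v$ are

$$I^\pm_v\ge I^\pm_{\mathrm{pa}(v)},\qquad\text{and }\tau(v)\neq0\text{ if }v\text{ is a leaf}. \tag{2}$$

For a node $v$ and a class $c$, consider the number of fixed examples of class $c$ that reach $v$, minus $\pi(v,c)$. Let $\beta_v^+$ be this number for $c=y$, and let $\beta_v^-$ be its maximum over $c\ne y$. The rule maximizes the sum over all nodes of

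$$\beta_v^+\big(I_v^+-I^+_{\mathrm{pa}(v)}\big)+\beta_v^-\big(I_v^--I^-_{\mathrm{pa}(v)}\big)+N_vI_v^+, \tag{3}$$

where the last term occurs only at leaves. If $\beta_v^\pm=-\infty$, we drop the corresponding term and require equality in the corresponding inequality of (2).

Let $T_u$ be the set consisting of $u$ and its descendants. For an inner node $w\in T_u$, let $T_u^w$ be $T_u$ without the proper descendants of $w$. Sets of these two forms are called *pieces*. We call $u$ the top node and $w$ the bottom node.

The *state* of $T_u$ is $\tau(\mathrm{pa}(u))$, and the state of $T_u^w$ is the pair $(\tau(\mathrm{pa}(u)),\tau(w))$. We consider only states that are compatible with the constraints at the nodes of the piece, a condition that does not depend on $N$. A state is *closed* if $\tau(\mathrm{pa}(u))\neq0$, in which case $\tau$ is constant on the piece. Otherwise it is *open*. A piece has two closed states and at most three open ones.

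**Lemma 6** *For a piece $D$ in state $s$, the sum of (3) over $D$ has a unique constrained maximizer $\tau_{D,s}(N)$. It depends only on the counts in $D$ and is increasing in $N$. Its restriction to a piece $D'\subseteq D$ is $\tau_{D',s'}(N)$, where $s'$ is the state that it induces on $D'$.*

**Proof** The scores of two distinct feasible assignments differ by an integer plus a nonempty signed sum of distinct costs, so the maximizer is unique. A piece interacts with the other nodes only through its state, which gives the last claim.

For monotonicity we use the lattice argument of Topkis (1978). Write $V_N$ for the score. Let $N\le N'$, with maximizers $\tau$ and $\tau'$. Their pointwise minimum and maximum are feasible and have state $s$. The score is linear in the indicators, and $V_{N'}-V_N$ is increasing in the assignment. Hence
$$V_N(\tau\wedge\tau')+V_{N'}(\tau\vee\tau')\ge V_N(\tau)+V_{N'}(\tau').$$
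Thus $\tau\wedge\tau'$ maximizes $V_N$, and uniqueness gives $\tau\le\tau'$. ■

### 3.2 Dividing the Tree into Layers

The tree may be extremely unbalanced, so we replace its own hierarchy by a balanced one, in the manner of top trees (Alstrup et al., 2005). Suppose that $M\le n$ leaves are *marked*. The *weight* of a piece is the number of marked leaves in it.

Starting from $T$, split every piece $D$ of weight at least 2 into three pieces. Call $v\in D$ heavy if $D\cap T_v$ contains more than half of the marked leaves of $D$.

- If $D=T_u$, let $v$ be the deepest heavy node. It is an inner node, with children $v_1,v_2$. Split $D$ into $T_u^v$, $T_{v_1}$, and $T_{v_2}$.
- If $D=T_u^w$, let $v$ be the deepest heavy node on the path from $u$ to $w$. Then $v\ne w$. Let $v_1$ be its child on this path and $v_2$ its other child. Split $D$ into $T_u^v$, $T_{v_1}^w$, and $T_{v_2}$.

Each new piece has at most half the weight of $D$, except possibly $T_{v_2}$ in the second case. That piece falls under the first case. So weights are at least halved in every two generations.

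Fix an integer $d\ge1$ and put
$$R=\lceil\log_2(M+1)/d\rceil,\qquad B=5d\,2^d.$$
For $0\le j\le R$, *layer* $j$ consists of the maximal pieces of weight at most $2^{jd}$ that arise in this process. Every layer partitions $T$, and layer $R$ is $\{T\}$. The pieces of layer 0 are called *atoms*. A piece that occurs in several layers is treated separately in each.

Let $D$ belong to layer $j\ge1$. Its *parts* $D_1,D_2,\dots$ are the pieces of layer $j-1$ that it contains. Its *intermediate pieces* are those that are split on the way from $D$ to its parts, including $D$ itself if it is split on this way. For an intermediate piece $D'$ that is split at $v$, put

$$\phi_{D'}(N)=\sum_{s'}\tau_{D',s'}(N)(v),$$

where $s'$ runs over the states of $D'$. The *potential* of $D$ is $\Phi=\sum_{D'}\phi_{D'}$. Given a state $s$ of $D$, we write $s_i=s_i(N)$ for the state of $D_i$ under $\tau_{D,s}(N)$.

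**Lemma 7** *The intermediate pieces of $D$ form at most $2d$ generations, each consisting of at most $2^d$ disjoint pieces, and $D$ has at most $B$ parts. The potential $\Phi$ is increasing, and it changes by at most $20d$ when the counts in one part are changed. It dominates each indicator $\mathbb 1\{s_i=s'\}$.*

**Proof** The weight of $D$ is at most $2^{jd}$, and every intermediate piece has weight greater than $2^{(j-1)d}$. This bounds the number and the size of the generations. Each split adds two pieces, so there are at most $1+4d2^d\le B$ parts.

By Lemma 6, each $\phi_{D'}$ is increasing. It takes integer values in $[-5,5]$, and each part lies in at most $2d$ intermediate pieces. This proves the second assertion.

Finally, suppose that $N''\le N'$ and $\Phi(N'')=\Phi(N')$. Then every summand $\tau_{D',s'}(\cdot)(v)$ agrees at the two configurations. The state of a piece and the value at its splitting node determine the states of the three new pieces. Descending from $D$, we find that all $s_i$ agree as well. So a change of $s_i$ forces $\Phi$ to change by at least 1. ■

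### 3.3 Related Error Estimates

Previous guarantees for pruned trees contain a complexity term. It may be based on size (Mansour, 1997; Kearns and Mansour, 1998), on growth functions (Leboeuf et al., 2020), or on the Rademacher penalty (Koltchinskii, 2001; Kääriäinen et al., 2004). These terms need not vanish when the tree and its pruning have on the order of $n$ leaves. The same is true of the leave-one-out bounds of Kearns and Ron (1999) for empirical risk minimizers, which depend on the VC dimension.

Complexity-free error estimation goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979), who treated local rules. For histogram rules, leave-one-out has worst-case root mean squared error of order $n^{-1/4}$ (Devroye et al., 1996, Chapter 24). Nachum et al. (2026) use the majority rule to obtain lower bounds for $k$-fold cross-validation. Pruning is not local: the decision at a node depends on the outcome of the whole optimization below it. Campi and Garatti (2023) obtain two-sided risk bounds from sample compression. For noisy classification, their two-sided bounds concern the probability that a new example changes the compression, which can differ from the error.

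The closest work in method concerns the debiasing of optimization problems with Gaussian noise, in the tradition of Stein (1981). Gupta and Rusmevichientong (2021) and Gupta et al. (2024) correct in-sample performance by finite differences. The latter obtain relative errors of order $n^{-1/3}$ and $n^{-1/4}$, up to logarithms, for $n$-dimensional problems that decouple once a few variables are fixed or a few constraints are removed. The decisions in a pruning are coupled at every scale.

Perturbing the data and extrapolating back is also an established idea (Cook and Stefanski, 1994). The new ingredient here is the recursion of the next section, which passes up the tree both an estimate and a kernel that represents its error.

## 4. Layered Deletion Estimates

We remain in the setting of Sections 3.1 and 3.2. The counts $N_v$ are now independent Poisson variables with unknown means $\mu_v$. For a piece $D$ in state $s$, we want to estimate

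$$a_{D,s}(N)=\sum_{v}\mu_v\,I_v^+(N),$$

where $v$ runs over the leaves of $T$ in $D$ and the indicators are those of $\tau_{D,s}(N)$. The estimate is denoted by $\hat a_{D,s}$, and its error by $e_{D,s}=a_{D,s}-\hat a_{D,s}$.

Along with the estimate we construct a deletion kernel $Q_{D,s}$ such that $\mathbf E[e_{D,s}f]\approx\mathbf E[Q_{D,s}f]$ for every bounded $f$. When a higher layer selects the state $s$ on some event, we take $f$ to be the indicator of that event. Then $Q_{D,s}f$ is an observable estimate of the bias caused by the selection.

Throughout this section $n$ exceeds a sufficiently large absolute constant. Put
$$d=\lceil\sqrt{\ln n\ln\ln n}\,\rceil,\qquad L=\lceil2\log_2n\rceil,\qquad b=1/(2\sqrt B),$$
and take $\omega$ from Lemma 3. We assume that **the means in each atom sum to at most $m$**, where $m\ge L$ is a known integer. Define

$$r_0=B^2m,\quad r_j=500\,dL^3\sqrt B\;r_{j-1},\qquad q_0=2r_0,\quad q_j=10BL^2q_{j-1},\qquad \gamma_j=10d\,q_j2^{-L}.$$

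Let $\Gamma$ stand for any factor of the form $\exp(O(\sqrt{\ln n\ln\ln n}))$, with an absolute implied constant. We have $R=O(\sqrt{\ln n/\ln\ln n})$ and $2^{Rd}\le2^d(M+1)$. It follows that

$$B^3r_R\le\Gamma m\sqrt{M+1},\qquad q_R\le\Gamma mn,\qquad \gamma_j\le\Gamma m/n\le r_j/B^2. \tag{4}$$

**Algorithm 8** *Construct $\hat a_{D,s}$, $Q_{D,s}$, and a stochastic deletion kernel $\Theta_D$, layer by layer.*

*Layer 0.* If $|N|>r_0$, let $\hat a_{D,s}(N)=0$ and $Q_{D,s}f(N)=0$, and let $\Theta_D$ delete nothing. Otherwise, $\Theta_D$ moves to $N-1_v$ with probability $N_v/r_0$ and stays at $N$ with the remaining probability, and
$$\hat a_{D,s}(N)=\sum_vN_vI_v^+(N-1_v),\qquad Q_{D,s}f(N)=\sum_vN_vI_v^+(N-1_v)\big(f(N-1_v)-f(N)\big).$$

*Layer $j\ge1$.* The kernels of a part $D_i$ act on the counts in $D_i$, with the other counts held fixed.

1. Give each part an independent time $t_i$, uniform on $[0,1]$. Starting from $N$, apply $\Theta_{D_i}$ at time $t_i$, independently for the different parts. Let $N(t)$ be the configuration at time $t$. Define $\Theta_D(N,\cdot)$ to be the law of $N(b)$.

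2. Let $U_i$ and $U_i'$ be the configurations just before and just after time $t_i$. Put
$$\kappa_i=\mathbb 1\{\Phi(N)-\Phi(U_i)\le20dL\},\qquad G_if=\sum_{s'}Q_{D_i,s'}\big(\mathbb 1\{s_i=s'\}\,f\big).$$

3. Writing $\mathbf E_N$ for expectation over the process of step 1, define
$$Wf(N)=\mathbf E_N\sum_{i:\,t_i\le b}\omega(t_i)\,\kappa_i\,G_if(U_i).$$

4. Set
$$\hat a_{D,s}=\sum_i\hat a_{D_i,s_i}+W1,\qquad Q_{D,s}f=Wf-f\cdot W1.$$

None of these objects depends on the means $\mu_v$. By Lemma 6, $a_{D,s}=\sum_ia_{D_i,s_i}$, and so

$$e_{D,s}=X-W1,\qquad\text{where }X=\sum_ie_{D_i,s_i}. \tag{5}$$

The next lemma is the central step. The norms of the kernels grow by a factor of about $B$ per layer, but their effect on monotone functions grows only by about $\sqrt B$.

**Lemma 9** *In layer $j$, the kernel $Q_{D,s}$ is controlled by $(r_j,\Theta_D)$ and has norm at most $q_j$. For $j\ge1$, also $|W1|\le r_j$.*

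**Proof** In layer 0 the norm bound is immediate. For $|N|\le r_0$ and increasing $f$,
$$|Q_{D,s}f(N)|\le\sum_vN_v\big(f(N)-f(N-1_v)\big)=r_0\big(f(N)-\Theta_Df(N)\big).$$

Let $j\ge1$. By induction $\|G_i\|\le5q_{j-1}$. Hence $\|W\|\le5BL^2q_{j-1}=q_j/2$ and $\|Q_{D,s}\|\le q_j$.

Fix $N$. We claim that every nonnegative decreasing function $g$ on $\{N':N'\le N\}$ satisfies

$$|Wg(N)|\le r_j\,\Theta_Dg(N). \tag{6}$$

Taking $g=1$ then bounds $W1$. Taking $g=f(N)-f$ for increasing $f$ gives the asserted control, because $Q_{D,s}f(N)=-Wg(N)$.

To prove (6), fix $U\le N$ and define $F(V)=-(1+\Phi(U)-\Phi(V))\,g(V)$. For $V''\le V'\le U$,
$$F(V')-F(V'')=\big(1+\Phi(U)-\Phi(V')\big)\big(g(V'')-g(V')\big)+\big(\Phi(V')-\Phi(V'')\big)g(V'').$$
By Lemma 7, $F$ therefore dominates each function $\mathbb 1\{s_i=s'\}g$ below $U$. Given the times and $U_i$, the configuration $U_i'$ is drawn by applying $\Theta_{D_i}$ to $U_i$. Lemma 2 with $U=U_i$ thus gives

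$$|G_ig(U_i)|\le5r_{j-1}\,\mathbf E_N\Big[g(U_i')-g(U_i)+\big(\Phi(U_i)-\Phi(U_i')\big)g(U_i')\;\Big|\;U_i,t_1,t_2,\dots\Big].$$

Multiply by $\kappa_i$ and sum over the times $t_i\le b$ in increasing order. The increments of $g$ are nonnegative and sum to at most $g(N(b))$. The indices with $\kappa_i=1$ form an initial segment, over which $\Phi$ drops by at most $20dL+20d\le40dL$. Also $g(U_i')\le g(N(b))$. Therefore
$$|Wg(N)|\le\frac{L^2}{b}\cdot5r_{j-1}(1+40dL)\,\mathbf E_N\,g(N(b))\le r_j\,\Theta_Dg(N).\qquad■$$

From now on $N$ is random. We next show that the deletions are statistically almost invisible, so that the cutoff $\kappa_i$ is almost never active.

**Lemma 10** *In every layer, $\chi(\Theta_D)\le1/(2B)$. In layers $j\ge1$,*
$$\mathbf P\big(\Phi(N)-\Phi(N(b))>20dL\big)\le2d\,2^{-L}.$$

**Proof** For an atom with total mean $\mu\le m$, identity (1) gives
$$\rho(N)-1=\big(\mu\,\mathbb 1\{|N|<r_0\}-|N|\,\mathbb 1\{|N|\le r_0\}\big)/r_0.$$
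Hence $\chi(\Theta_D)\le3m/r_0=3/B^2\le1/(2B)$.

In a higher layer, let $\rho_i$ be the density belonging to $\Theta_{D_i}$. The components of $N(t)$ in the different parts are independent and have densities $1+t(\rho_i-1)$. By induction,
$$\chi(\Theta_D)^2=\prod_i\big(1+b^2\chi(\Theta_{D_i})^2\big)-1\le\exp\big(1/(16B^2)\big)-1\le1/(4B^2).$$

Let $\rho$ be the density of $N(b)$. Each $\phi_{D'}$ is increasing, integer-valued, and bounded by 5 in absolute value. So
$$\mathbf P\big(\phi_{D'}(N)\ne\phi_{D'}(N(b))\big)\le\mathbf E\big[\phi_{D'}(N)(1-\rho(N))\big]\le5/(2B)\le2^{-d-1}.$$
Within a generation these events are independent, because the pieces consist of disjoint sets of parts. The probability that at least $L$ of them occur is at most $(2^d)^L(2^{-d-1})^L=2^{-L}$. If this happens in no generation, then $\Phi$ drops by at most $2d\cdot L\cdot10$. ■

**Lemma 11** *In layer $j$, every $f$ with $|f|\le1$ satisfies*
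$$\big|\mathbf E[e_{D,s}f]-\mathbf E[Q_{D,s}f]\big|\le\gamma_j.$$

**Proof** For an atom, (1) shows that the difference equals $\mathbf E[a_{D,s}f\,\mathbb 1\{|N|\ge r_0\}]$. By the Poisson tail bound, its absolute value is at most $m(\mathrm em/r_0)^{r_0}\le m2^{-L}\le\gamma_0$.

For $j\ge1$, the difference equals $\mathbf E[Xf]-\mathbf E[Wf]$ by (5). We compare these two terms in three steps.

First, condition on the counts outside $D_i$ and apply the induction hypothesis to $\mathbb 1\{s_i=s'\}f$. Summing over $i$ and $s'$ gives
$$\Big|\mathbf E[Xf]-\sum_i\mathbf E[G_if]\Big|\le5B\gamma_{j-1}\le5d\,q_j2^{-L}.$$

Second, let $N^i(t)$ be $N(t)$ with the counts in $D_i$ restored to their initial values. Given $t_i=t$, the pair $(N,U_i)$ has the unconditional law of $(N,N^i(t))$. Moreover, $N^i(t)\ge N(b)$ for $t\le b$. By Lemma 10, replacing all $\kappa_i$ by 1 changes $\mathbf E[Wf]$ by at most
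$$5BL^2q_{j-1}\cdot2d2^{-L}=d\,q_j2^{-L}.$$

Third, after this replacement $\mathbf E[Wf]$ becomes $\int_0^b\omega(t)g(t)\,dt$, where
$$g(t)=\sum_i\mathbf E\Big[G_if(N)\prod_{k\ne i}\big(1+t(\rho_k-1)\big)\Big].$$
This is a polynomial, and $g(0)=\sum_i\mathbf E[G_if]$. For complex $t$ with $|t|\le2b$, independence gives
$$\mathbf E\Big|\prod_{k\ne i}\big(1+t(\rho_k-1)\big)\Big|^2=\prod_{k\ne i}\big(1+|t|^2\chi(\Theta_{D_k})^2\big)\le(1+1/B)^B\le4.$$
Hence $|g(t)|\le10Bq_{j-1}$ on this disc. By Lemma 3, the integral is within $2q_j2^{-L}$ of $g(0)$.

The three errors sum to at most $(6d+2)q_j2^{-L}\le\gamma_j$. ■

**Theorem 12** *In layer $j$, we have $\|e_{D,s}\|_\psi\le2r_j$ if $s$ is closed, and $\|e_{D,s}\|_\psi\le B^3r_j$ for every state $s$. In particular, the whole tree satisfies*
$$\|a_{T,0}-\hat a_{T,0}\|_\psi\le\Gamma m\sqrt{M+1}.$$

**Proof** For atoms, $|e_{D,s}|\le r_0$, which gives both bounds. Let $j\ge1$ and write $r=r_{j-1}$.

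*Closed states.* Every part has a fixed closed state, so $G_i1=0$ and $W1=0$. Thus $e_{D,s}$ is a sum of at most $B$ independent variables of $\psi$-norm at most $2r$. By Lemma 11 and (4), each has mean at most $r/B^2$ in absolute value. Lemma 4 gives $\|e_{D,s}\|_\psi\le20\sqrt B\,r\le2r_j$.

*Open states.* Write $X=X_{\rm closed}+X_{\rm open}$, according to whether $s_i$ is closed or open. The first term is bounded in absolute value by the sum of $|e_{D_i,s'}|$ over all parts and both closed states. So $\|X_{\rm closed}\|_\psi\le4Br$.

We express $X_{\rm open}$ as a formula. For a part $D_i$ with top node $u_i$, let $D_i^\downarrow=D\cap T_{u_i}$. This is a piece and a union of parts. Give it the state with top value 0 and, if it contains the bottom node of $D$, with the bottom value prescribed by $s$. Whenever this state is feasible, let $\tau_i$ be its maximizer. Let $Z_i$ be the sum of the errors of those parts of $D_i^\downarrow$ that are open under $\tau_i$, each taken in the state induced by $\tau_i$. For the topmost part, $Z_i=X_{\rm open}$.

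If $D_i^\downarrow=D_i$, then $Z_i$ is the error of $D_i$ in one fixed state. Otherwise $D_i$ has a bottom node $w_i$, whose children are the top nodes of two parts $D_k$ and $D_l$. By Lemma 6,

$$Z_i=\begin{cases}e_{D_i,(0,1)}&\text{if }\tau_i(w_i)=1,\\ e_{D_i,(0,-1)}&\text{if }\tau_i(w_i)=-1,\\ e_{D_i,(0,0)}+Z_k+Z_l&\text{if }\tau_i(w_i)=0.\end{cases}$$

Infeasible alternatives are omitted. The three summands in the last line depend on disjoint sets of counts and are independent. We write the three-way selection as two binary ones, first choosing between the first two lines according to whether $\tau_i(w_i)=1$. The result is a formula of the kind in Lemma 4, with at most $3B$ inputs, each of $\psi$-norm at most $B^3r$.

It remains to check the means. Every variable in the formula is a sum of at most $3B$ terms $e_{D_k,s'}J$. Here $J$ is a $\{0,1\}$-valued function of the state of $D_k$ under one of the maximizers $\tau_i$. By Lemma 6, $J$ is dominated by the sum of the one or two values that form this state, and that sum lies in $[-2,2]$. Lemmas 2 and 9 give $|Q_{D_k,s'}J|\le4r$. Applying Lemma 11 conditionally on the counts outside $D_k$, we obtain
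$$|\mathbf E[e_{D_k,s'}J]|\le4r+\gamma_{j-1}\le5r.$$
All means in the formula are therefore at most $15Br\le B^3r/\sqrt{3B}$ in absolute value.

Lemma 4 now applies. Together with (5) and $|W1|\le r_j$, it yields
$$\|e_{D,s}\|_\psi\le10\sqrt{3B}\,B^3r+4Br+2r_j\le B^3r_j.$$
The bound for the whole tree follows from (4). ■

We turn to the running time, counting arithmetic operations and random draws. All maximizers, and hence all states and potentials, are found by bottom-up dynamic programming. The kernels $\Theta_D$ can be sampled directly from their definition.

Each $Q_{D,s}$ in layer $j$ has a sampler that, given $N$, returns a pair $(\xi,N')$ with $|\xi|\le q_j$ and $\mathbf E[\xi f(N')]=Q_{D,s}f(N)$ for all $f$. For atoms, this is immediate from the explicit formula. In a higher layer we first sample $W$, as follows.

1. Choose a part $i$, a state $s'$ of it, and $t\in[0,b]$ uniformly. Generate $U_i=N^i(t)$.
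2. Call the sampler of $Q_{D_i,s'}$ at $U_i$, obtaining a weight and a configuration $N'$.
3. Multiply the weight by $b\,\omega(t)\kappa_i\mathbb 1\{s_i(N')=s'\}$, by the number of parts, and by the number of states of $D_i$.

The resulting weight $\xi$ is at most $q_j/2$ in absolute value. Returning $(2\xi,N')$ or $(-2\xi,N)$ with equal probability then samples $Q_{D,s}$. There is one such recursive call per layer, so a sample takes polynomial time.

Unfolding step 4 of Algorithm 8 writes $\hat a_{T,0}$ as a sum of explicit atom terms and at most $R|T|$ terms $W1$. Each of the latter is the mean of a weight bounded by $q_R\le\Gamma mn$. By Hoeffding's inequality, averaging computes $\hat a_{T,0}$ to within 1, with failure probability at most $\mathrm e^{-\lambda}$, in time polynomial in $n$, $|T|$, $m$, and $\lambda$.

## 5. Combining Deletion Estimates and Decision Tree Pruning

It remains to find a marking that makes all atoms light, to combine the classes, and to remove the Poisson assumption. Put $\lambda=\lceil\ln(n^3/\delta)\rceil$ and $m=8\lambda$. The complete procedure is the following.

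1. Prune $T$ using all of $S$. The result $h$ is the final hypothesis.
2. Below every leaf of $T$, attach a binary tree with $n$ leaves, with all costs infinite at the new nodes. Send each example on to a uniformly random new leaf below its old one.
3. Independently call each example a *pilot* example with probability $1/2$.
4. For each class $y$, let the free examples be the non-pilot examples of class $y$. Mark the leaves reached by pilot examples of class $y$. Compute $\hat a_{T,0}$ to within 1, and call the result $\hat a_y$.
5. Output $\tilde\varepsilon=1-\frac2n\sum_y\hat a_y$, clipped to $[0,1]$.

Steps 2–5 do not affect $h$. In particular, the pilot examples take full part in the pruning. If $K>n$, or if $n$ is below the absolute constant required in Section 4, we simply output $1/2$.

**Theorem 13** *There is an absolute constant $C$ with the following property. Let $T$ be any finite decision tree, and let $h$ be the output of REP, or of any other additive pruning rule, on $n\ge3$ examples drawn independently from any distribution $P$ with $K$ classes. For $0<\delta<1$, with probability at least $1-\delta$ over the examples and the randomness of the procedure,*

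$$|\tilde\varepsilon-\varepsilon_P(h)|\le\Delta(n,\delta):=\exp\!\big(C\sqrt{\ln n\ln\ln n}\big)\,\ln^2(2/\delta)\,\sqrt{K/n}.$$

*The running time is polynomial in $n$, $|T|$, $K$, and $\ln(1/\delta)$.*

**Proof** In the two exceptional cases, $\Delta\ge1$ for a suitable $C$. So let $n$ be large and $K\le n$.

First suppose that the sample size is Poisson with mean $n$, while the parameters of the procedure keep their values. If there are more than $n$ pilot examples, the procedure may do anything. Fix a class $y$. Its free counts and its pilot counts are independent Poisson vectors, independent also of the other classes. They have the same means $\mu_v$, and step 2 ensures that $\mu_v\le1$. The target of Section 4 is
$$a_y:=a_{T,0}=\tfrac n2\,P\big(\{(x,y'):y'=y,\ h(x)=y\}\big).$$
Consequently, $\varepsilon_P(h)=1-\frac2n\sum_ya_y$.

We check that the atoms are light. Order the leaves from left to right and cut them into consecutive runs with total mean in $[\lambda,\lambda+1)$, allowing a lighter last run. There are at most $n$ full runs. With probability at least $1-n\mathrm e^{-\lambda}$, each of them contains a marked leaf. In that case, an interval of unmarked leaves meets at most two runs.

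The leaves of an atom form at most two intervals and include at most one marked leaf. Removing that leaf gives at most three unmarked intervals. So the total mean of an atom is at most $6(\lambda+1)+1\le m$.

Condition on all examples that are not free for $y$. This fixes the coefficients in (3), the layers, and the number $M_y$ of marked leaves, and it does not change the law of the free counts. If the atoms are light and there are at most $n$ pilot examples, Theorem 12 gives

$$|\hat a_y-a_y|\le\lambda\Gamma m\sqrt{M_y+1}+1 \tag{7}$$

with conditional probability at least $1-3\mathrm e^{-\lambda}$, including the error of the numerical evaluation.

Hence the probability that the sample has size $n$ and (7) fails for some class is at most $n(n+3)\mathrm e^{-\lambda}$. The sample has size $n$ with probability at least $1/(3\sqrt n)$, and conditionally on this it is the i.i.d. sample of the theorem. For that sample, the failure probability is at most
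$$3n^{3/2}(n+3)\,\delta/n^3\le\delta.$$

Finally, $\sum_yM_y\le n$ implies $\sum_y\sqrt{M_y+1}\le\sqrt{2Kn}$. Summing (7) gives
$$|\tilde\varepsilon-\varepsilon_P(h)|\le16\lambda^2\Gamma\sqrt{2K/n}+2K/n\le\Delta(n,\delta).$$
The running time was established in Section 4. ■

The guarantee is two-sided and depends only polylogarithmically on $1/\delta$, so many candidates can be compared on the same data. We give two applications.

For the first, label the nodes by the growing data and give each node a nonnegative integer price. Suppose that the prices of the leaves of any pruning sum to at most $H$, where $H\ge1$. Let $h_\alpha$ be the output of the rule whose costs are $\alpha$ times the prices. Unit prices give the cost-complexity path. Pricing a node by its number of growing errors gives the Lagrangian form of the $k$-REP algorithm of Kääriäinen et al. (2004).

For the second application, $n$ is the total number of examples. For $3\le j<n$, let $h^{(j)}$ be obtained by growing a tree on the first $n-j$ examples, by any method, and applying REP to the last $j$.

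**Corollary 14** *Each of the following holds with probability at least $1-\delta$.*

*(i) The errors $\varepsilon_P(h_\alpha)$ are estimated to within $\Delta'=\Delta(n,\delta/(2(n+1)H))$ simultaneously for all $\alpha\ge0$. A value $\hat\alpha$ with the least estimate satisfies*
$$\varepsilon_P(h_{\hat\alpha})\le\min_{\alpha\ge0}\varepsilon_P(h_\alpha)+2\Delta'.$$

*(ii) An index $\hat\jmath$ that minimizes the estimate for $h^{(j)}$ plus $\Delta(j,\delta/n)$ satisfies*
$$\varepsilon_P(h^{(\hat\jmath)})\le\min_{3\le j<n}\big\{\varepsilon_P(h^{(j)})+2\Delta(j,\delta/n)\big\}.$$

**Proof** In (i), two prunings are compared by the sign of $i+\alpha i'$, for integers with $|i|\le n$ and $|i'|\le H$. Ties are resolved in the same way for every $\alpha$. The resulting breakpoints and the intervals that they cut out divide $[0,\infty)$ into at most $2(n+1)H$ sets, on each of which the rule is constant. Apply Theorem 13 to one value from each set and take a union bound.

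In (ii), apply Theorem 13 for each $j$ conditionally on the first $n-j$ examples, and take a union bound over $j$. ■

These inequalities compare with the best realized candidate. They have leading constant 1 and no term for the size of any tree.

## 6. Comparison with Other Estimates

We now show that the exponent in Theorem 13 is optimal and that the standard methods fall short of it.

**Proposition 15** *There is an absolute constant $c>0$ such that the following hold for REP with two classes.*

*(i) Every error estimate has worst-case root mean squared error at least $cn^{-1/2}$.*

*(ii) Suppose that, with probability at least $1-\delta$, a data-dependent penalty satisfies $\varepsilon_P(h')\le\hat\varepsilon_n(h')+\mathrm{pen}$ for all prunings $h'$. For some distribution and some tree with $2n$ leaves, the resulting bound exceeds the error of REP by at least $1/\mathrm e-o(1)$, with probability at least $1-\delta-o(1)$.*

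*(iii) For even $n$ and every divisor $k\ge2$ of $n$, the worst-case root mean squared error of $k$-fold cross-validation is at least $cn^{-2/5}$.*

**Proof** (i) For a tree consisting of one leaf, the problem includes estimating a Bernoulli mean.

(ii) Take a binary tree with $n$ leaves and label all its nodes 0. Give each of these leaves two children, labeled 0 and 1. Let $x$ be uniform over the $n$ children labeled 1, and let the class always be 1. REP keeps exactly those children labeled 1 that receive an example. This pruning $h_0$ makes no errors on $S$. Its generalization error is the unobserved probability mass, which tends to $1/\mathrm e$ in probability.

Now relabel the root with 1. REP returns the root, which never errs. But $h_0$ is still a pruning, so validity requires $\mathrm{pen}\ge\varepsilon_P(h_0)$.

(iii) On the tree of (ii), with root label 0, the bias of cross-validation is
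$$(1-1/n)^{n-n/k}-(1-1/n)^n\ge1/(4k).$$

Next take a root labeled 0 that sends all inputs to a child labeled 1, and let the classes be fair coin tosses. REP is then the majority rule, whose error is $1/2$. Cross-validation has mean squared error $\Omega(\sqrt k/n)$ for this rule (Nachum et al., 2026). We include the short argument.

Code the classes as $\pm1$, let $\xi_i$ be their sum over fold $i$, and put $\mathrm{sgn}(0)=-1$. The estimation error is
$$-\frac1{2n}\sum_i\xi_i\,\mathrm{sgn}\Big(\sum_{l\ne i}\xi_l\Big).$$
Consider two distinct summands, and condition on the sum $\zeta$ over the other $k-2$ folds. Their product has conditional mean $(\mathbf E[\xi\,\mathrm{sgn}(\xi+\zeta)\mid\zeta])^2$, where $\xi$ is an independent fold sum. This is $\Omega(n/k)$ when $|\zeta|\le\frac12\sqrt{n/k}$, an event of probability $\Omega(k^{-1/2})$. Summing over the pairs gives $\Omega(\sqrt k/n)$.

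The claim follows because $\max(k^{-2},\sqrt k/n)\ge n^{-4/5}$. ■

Taking $\delta=1/n$ in Theorem 13 and using (i), we see that the minimax root mean squared error, over all trees and all distributions with a fixed number $K\ge2$ of classes, is $n^{-1/2+o(1)}$. The first tree in (ii) also shows that the problem contains missing mass estimation (Good, 1953) as a special case.

## 7. Conclusion

A pruning set can both select a pruning and measure its generalization error at nearly the rate of an independent test set, whatever the tree. The size of the tree governs how much pruning overfits, but it does not limit how accurately the overfitting can be measured.

The result is theoretical. Our constants are far too large for the bound to be useful at ordinary sample sizes, and we report no experiments. We do not know whether the subpolynomial factor can be made polylogarithmic, or whether the factor $\sqrt K$ is needed. The proof requires the tree to be independent of the pruning set. It also does not cover $k$-REP with a hard limit on growing errors, since that constraint destroys the lattice structure used in Lemma 6.
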